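\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\begin{document}
\title[Euler-Lagrange equation with delay]{A sharp growth condition for the Euler-Lagrange equation of a delay variational problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We prove the Euler-Lagrange equation and the Weierstrass condition for absolutely continuous local minimizers of $\int_0^T F(t,x_t,x'(t))dt$, when $F$ is $C^1$ in its last two variables and satisfies a linear lower bound and a growth condition on $D_2F$. Consider the nonnegative $F$ for which the undelayed part of $D_2F$ is $O(1+|D_3F|)$ and the delayed part is at most $\Omega(|D_3F|)$, with $\Omega$ positive and nondecreasing. For a given closed set of delays, the integral form of the equation holds throughout this class if and only if the delays do not accumulate at zero or $\liminf_{s\to\infty}\Omega(s)/s<\infty$.
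\end{abstract}
\maketitle

{\bf MSC2020:} 49K21, 49N60, 34K35.

\section{Introduction}
Let $0<r<T$, $\CC:=C^0([-r,0],\R^n)$, $\psi\in\CC$, $\zeta\in\R^n$ and $F:[0,T]\times\CC\times\R^n\to\R$. This paper deals with the problem
\[
(P)\left\{
\begin{array}{cl}
{\rm Minimize} & J(x):=\int_0^T F(t,x_t,x'(t))\,dt\\
{\rm when} & x\in C^0([-r,T],\R^n),\quad x_{\mid[0,T]}\in W^{1,1}([0,T],\R^n)\\
 & x_0=\psi,\quad x(T)=\zeta,
\end{array}\right.
\]
in which $x_t(\theta):=x(t+\theta)$. Blot and Kon\'e \cite[Theorem 3.1]{BK} obtained an Euler-Lagrange equation for minimizers of class $C^1$, when $F$, $D_2F$ and $D_3F$ are continuous. The direct method provides only absolutely continuous minimizers, and these can violate the equation even without delay \cite{BM}.

Our purpose is to find out how fast $D_2F$ may grow, relative to $D_3F$, if the equation is to hold for absolutely continuous minimizers. Theorem \ref{th31} gives a sufficient condition. It requires a linear lower bound on $F$, but neither convexity nor coercivity. This theorem contains that of \cite{BK}, and under the assumptions of \cite{BK} it adds that the momentum $D_3F(t,x_t,x'(t))$ is itself absolutely continuous. Theorem \ref{th32} shows that our restriction on the delayed part of $D_2F$ is the exact one when the undelayed part grows at most linearly. The two parts behave differently: a growth of order $|D_3F|\log|D_3F|$ is allowed in the undelayed part if the delayed part is bounded, but in the delayed part it can destroy the equation on a whole interval where the minimizer is smooth (Theorem \ref{th33}).

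Necessary conditions with delays go back at least to \cite{Hu}, \cite{Ba}. Nonsmooth problems are treated in \cite{CW} (functional differential inclusions) and \cite{BV} (finitely many delays), and state-dependent delays in \cite{JM}. The last three works cover dynamics which we do not consider, but they rest on Lipschitz conditions in the state. For $(P)$ this amounts to assuming that $F(t,\cdot,x'(t))$ has an integrable Lipschitz constant, which we do not assume. The closest earlier result known to us concerns problems without delay. It is Clarke's theorem \cite{Cl} under the generalized Tonelli-Morrey condition, whose smooth form is
\begin{equation}\label{eq11}
|D_2F|\le \bigl(\kappa(t)+c|v|+c|F|\bigr)(1+|D_3F|),\qquad \kappa\in L^1;
\end{equation}
see also \cite{CV}. We borrow the first factor of (\ref{eq11}). Combining a penalization with Ekeland's principle is a standard device (\cite{Cl}, \cite{Io}). Producing singular minimizers by convex terms which act only at high velocities is an idea found in \cite{Da}.

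The paper is arranged as follows. Section 2 fixes the notation and treats families of measures. Section 3 contains the statements and some comments. In Section 4 we regularize the criterion, and in Section 5 we show that a local solution of $(P)$ also minimizes a suitable regularization. Theorem \ref{th31} is proved in Section 6, and the sharpness results in Section 7.

\section{Notation and recall}
We give $\R^n$ its Euclidean norm and identify it with its dual. The space $\CC$ has the supremum norm, and $\|\cdot\|_1$ is the norm of $L^1(0,T)$. Let $\mathfrak A$ be the set of the functions which satisfy the constraints of $(P)$. It is complete for the distance $d(y,z):=\|y'-z'\|_1$, and $\|y_t-z_t\|\le d(y,z)$. Let $\mathfrak V$ be the space of the Lipschitz functions $h:[-r,T]\to\R^n$ with $h_0=0$ and $h(T)=0$. It contains $\mathcal D:=C_c^\infty((0,T),\R^n)$, extended by zero.

An element $\mu$ of $\CC^*$ is identified with an $\R^n$-valued Borel measure on $\R$ carried by $[-r,0]$. Its total variation measure is $|\mu|$, so that $\|\mu\|=|\mu|([-r,0])$. The operator $\mathcal R_n$ of \cite{BK} is then
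\[
\mathcal R_n(\mu)(\theta)=\mu([-r,\theta))\quad(-r\le\theta<0),\qquad \mathcal R_n(\mu)(0)=\mu([-r,0]).
\]
A \emph{kernel} is a family $(\mu_t)_{t\in[0,T]}$ in $\CC^*$ such that $t\mapsto\langle\mu_t,\phi\rangle$ is measurable for each $\phi\in\CC$ and $\int_0^T\|\mu_t\|dt<\infty$. (The norm is measurable because $\CC$ is separable.) By a monotone class argument, a kernel defines a finite vector measure $\mu_t(d\theta)dt$ on $[0,T]\times[-r,0]$. We put
\begin{equation}\label{eq21}
Q_\mu(t):=\int_0^T\mu_s((-\infty,t-s))\,ds,\qquad t\in[0,T].
\end{equation}

\begin{lemma}\label{lem21}
Let $(\mu_t)$ be a kernel.
\begin{itemize}
\item[(i)] $Q_\mu$ has bounded variation, and
\[
Q_\mu(t)=\int_0^t\mathcal R_n(\mu_s)(0)\,ds+\int_t^{\min\{t+r,T\}}\mathcal R_n(\mu_s)(t-s)\,ds .
\]
\item[(ii)] For $h\in\mathfrak V$, $\int_0^T\langle\mu_t,h_t\rangle dt=-\int_0^TQ_\mu\cdot h'\,dt$.
\item[(iii)] If the $\mu_t$ lie in a norm-separable subset of $\CC^*$, there are a finite positive measure $\lambda$ on $[-r,0]$ and a Borel function $f$, zero for $t\notin[0,T]$, such that $\mu_t(d\theta)dt=f(t,\theta)\lambda(d\theta)dt$. Moreover $Q_\mu$ is absolutely continuous and $Q_\mu'(t)=\int f(t-\theta,\theta)\lambda(d\theta)$ a.e.
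\end{itemize}
\end{lemma}
\begin{proof}
Let $\nu$ be the image of $\mu_t(d\theta)dt$ under $(t,\theta)\mapsto t+\theta$. Then $Q_\mu(t)=\nu([-r,t))$, which has bounded variation. Splitting (\ref{eq21}) at $s=t$ gives the formula in (i).

For $h\in\mathfrak V$ and $s\in[-r,T]$ we have $h(s)=-\int_0^T\mathbf 1_{\{s<t\}}h'(t)dt$. Since $\int_0^T\langle\mu_t,h_t\rangle dt=\int h\cdot d\nu$, Fubini's theorem gives (ii).

For (iii), take a sequence $(\mu^i)_{i\ge1}$ dense in the separable set, and let $\lambda:=\sum_i2^{-i}|\mu^i|/(1+\|\mu^i\|)$. Every $\mu_t$ vanishes on the $\lambda$-null sets, being a norm limit of measures which do. So $\mu_t(d\theta)dt$ is absolutely continuous with respect to $\lambda(d\theta)dt$; let $f$ be its density. For a Borel set $B$, Fubini's theorem and a translation in $t$ give
\[
\nu(B)=\int\!\!\int_\R\mathbf 1_B(t+\theta)f(t,\theta)\,dt\,\lambda(d\theta)=\int_B\Bigl(\int f(t-\theta,\theta)\lambda(d\theta)\Bigr)dt.\qedhere
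\]
\end{proof}

We need a quantitative form of the lemma of du Bois-Reymond.

\begin{lemma}\label{lem22}
Let $q\in L^\infty((0,T),\R^n)$ and $K\ge0$. If $\int_0^Tq\cdot h'dt\ge-K\|h'\|_1$ for all $h\in\mathcal D$, then $|q(t)-q(s)|\le2K$ for all Lebesgue points $s,t\in(0,T)$ of $q$.
\end{lemma}
\begin{proof}
Take $h'=(\varrho_\ell(\cdot-s)-\varrho_\ell(\cdot-t))e$, where $\varrho_\ell$ is a standard mollifier and $|e|=1$. Letting $\ell\to0$ gives $(q(t)-q(s))\cdot e\le2K$.
\end{proof}

The next lemma is Ekeland's variational principle \cite{Ek}.

\begin{lemma}\label{lem23}
Let $(X,d)$ be a complete metric space, and let $\Phi:X\to(-\infty,+\infty]$ be lower semicontinuous and bounded below. If $\Phi(y)<\infty$ and $K>0$, there is $z\in X$ such that $\Phi(z)+Kd(z,y)\le\Phi(y)$ and $\Phi(z)\le\Phi(\tilde z)+Kd(\tilde z,z)$ for all $\tilde z\in X$.
\end{lemma}

We also use the following case of \cite[Theorem 14.37]{RW}. If $g:[0,T]\times\R^n\to\R$ is measurable in $t$, continuous in $v$, and attains its minimum in $v$ for a.e.\ $t$, then the minimum value is measurable and a minimum point can be chosen measurably.

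\section{The main results}
We use two levels of regularity.
\begin{itemize}
\item[(H0)] $F(\cdot,\phi,v)$ is measurable for all $(\phi,v)$, and $F(t,\cdot,\cdot)$ is continuously Fr\'echet differentiable for all $t$.
\item[(H1)] The partial Fr\'echet differentials $D_2F$, $D_3F$ exist, and $F$, $D_2F$, $D_3F$ are continuous on $[0,T]\times\CC\times\R^n$.
\end{itemize}
Condition (H1) is the set of assumptions of \cite{BK}. It implies (H0), which also allows measurable time-varying delays.

For a given $x\in\mathfrak A$, the symbol $[t]$ stands for $(t,x_t,x'(t))$, and $\mathfrak B(\epsilon)$ is the closed ball of $(\mathfrak A,d)$ with center $x$ and radius $\epsilon$. We call $x$ a \emph{local solution} of $(P)$ if $F[\cdot]$ is integrable and, for some $\epsilon>0$, $J(y)\ge J(x)$ for all $y\in\mathfrak B(\epsilon)$ along which $F$ is integrable.

The growth assumptions at $x$ involve constants $\epsilon>0$, $c\ge1$, $\rho\in(0,r]$, a nonnegative $\kappa\in L^1(0,T)$, and nondecreasing functions $\omega,\Omega,\Xi:[0,\infty)\to(0,\infty)$. We set
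\[
W(t,\phi,v):=\kappa(t)+|v|+|F(t,\phi,v)|.
\]
Conditions (G1) and (G2) are required at $(t,\phi,v)$ for a.e.\ $t$, all $\phi$ with $\|\phi-x_t\|\le\epsilon$, and all $v$.
\begin{itemize}
\item[(G1)] $F\ge-\kappa(t)-c|v|$.
\item[(G2)] The measure $D_2F$ satisfies
\begin{gather*}
|D_2F|(\{0\})\le W\,\omega(|D_3F|),\qquad |D_2F|([-\rho,0))\le W\,\Omega(|D_3F|),\\
\|D_2F\|\le W\,\Xi(|D_3F|).
\end{gather*}
\item[(G3)] There is $\delta>0$ such that, for every $M>0$, some $N>0$ satisfies
\[
N>M+\delta\,\Omega(N)\qquad\text{and}\qquad\int_{M+\delta\Omega(N)}^N\frac{ds}{\omega(s)}>\delta .
\]
\end{itemize}
The growth of $\Xi$ is not restricted.

\begin{theorem}\label{th31}
Assume (H0), and let $x$ be a local solution of $(P)$ at which (G1, G2, G3) hold.
\begin{itemize}
\item[(i)] $\|D_2F[\cdot]\|$ is integrable, and there is $c_0\in\R^n$ such that $D_3F[t]=p(t)$ a.e., where $p$ is the function of bounded variation
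\begin{equation}\label{eq31}
p(t)=c_0+\int_0^t\mathcal R_n(D_2F[s])(0)\,ds+\int_t^{\min\{t+r,T\}}\mathcal R_n(D_2F[s])(t-s)\,ds .
\end{equation}
\item[(ii)] For a.e.\ $t$ and all $v\in\R^n$, $F(t,x_t,v)\ge F[t]+p(t)\cdot(v-x'(t))$.
\item[(iii)] If (H1) holds, then $p$ is absolutely continuous. With $\lambda$ and $f$ given by Lemma \ref{lem21} for the kernel $(D_2F[t])$, we have
\[
p'(t)=\int_{[-r,0]}f(t-\theta,\theta)\,\lambda(d\theta)\quad\text{a.e.}
\]
\end{itemize}
Under (H1), assertions (i) and (iii) also hold, without (G1, G2, G3), for every $x\in\mathfrak A$ with $x'\in L^\infty$ such that $s\mapsto J(x+sh)$ has a local minimum at $0$ for each $h\in\mathcal D$.
\end{theorem}

We refer to (i) as the Euler-Lagrange equation. To discuss its sharpness, let $S\subset[-r,0]$ be a closed set containing $0$, and let $\Omega:[0,\infty)\to(0,\infty)$ be nondecreasing. We denote by $\mathcal F(S,\Omega)$ the class of the $F\ge0$ which satisfy (H1), depend on $\phi$ only through $\phi_{\mid S}$, and satisfy everywhere, for some $C=C(F)>0$,
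\[
|D_2F|(\{0\})\le C(1+|D_3F|),\qquad |D_2F|([-r,0))\le\Omega(|D_3F|).
\]

\begin{theorem}\label{th32}
For such $S$ and $\Omega$, and any $n\ge1$, (a) and (b) below are equivalent.
\begin{itemize}
\item[(a)] For all $F\in\mathcal F(S,\Omega)$ and all $\psi,\zeta$, every local solution of $(P)$ satisfies assertion (i) of Theorem \ref{th31}.
\item[(b)] The point $0$ is isolated in $S$, or $\liminf_{s\to\infty}\Omega(s)/s<\infty$.
\end{itemize}
\end{theorem}

When (b) fails, smoothness, convexity and coercivity do not save the equation.

\begin{theorem}\label{th33}
Let $n=1$. Suppose that $0$ is an accumulation point of $S$ and that $\Omega(s)/s\to\infty$. Then there are $\psi$, $\zeta$ and $F\in\mathcal F(S,\Omega)$ of class $C^\infty$, with $F\ge v^2$, $\partial_v^2F\ge2$ and $|D_2F|(\{0\})=0$, such that:
\begin{itemize}
\item[(i)] $J$ attains its minimum on $\mathfrak A$, and $D_3F[\cdot]\notin L^\infty$ along every global minimizer;
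\item[(ii)] $J(y)>1+\min_{\mathfrak A}J$ for every Lipschitz $y\in\mathfrak A$;
\item[(iii)] if $S=[-r,0]$, the global minimizer is unique and of class $C^\infty$ on $[-r,T)$. Along it $D_2F[t]=0$ for all $t<T$, whereas $\frac d{dt}D_3F[t]>0$ for all $t\in(T-r,T)$.
\end{itemize}
\end{theorem}

Theorem \ref{th31} also supplies the $C^1$ solutions whose existence is assumed in \cite{BK}.

\begin{corollary}\label{cor34}
Assume (H1). Suppose that $F$ is strictly convex in $v$, that $F\ge\Theta(|v|)$ with $\Theta\ge0$ and $\Theta(s)/s\to\infty$, and that (G2, G3) hold at each $x\in\mathfrak A$. Then $J$ attains its minimum on $\mathfrak A$, and every local solution of $(P)$ is $C^1$ on $[0,T]$.
\end{corollary}

\begin{remark}\label{rem35}
Condition (G3) holds in the following cases.
\begin{itemize}
\item[(1)] $\omega=\Omega$ and $\liminf_{s\to\infty}\Omega(s)/s<\infty$. Indeed, let $\Omega(N)\le bN$ for arbitrarily large $N$, and put $\delta=1/(4b)$. For such an $N\ge4M$ we have $M+\delta\Omega(N)\le N/2$, and the integral is at least $2\delta$. This case includes the analogue of (\ref{eq11}) with delay.
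\item[(2)] $\Omega$ is bounded and $\int^\infty ds/\omega(s)=\infty$. Without delay this is the familiar Osgood condition, and we claim no novelty for that case.
\item[(3)] $\omega(s)=(2+s)\log(2+s)$ and $\Omega(s)=(1+s)^\gamma$ with $0<\gamma<1$. Here the integral tends to $\log(1/\gamma)$ as $N\to\infty$.
\end{itemize}
We do not assert that (G3) is necessary for an arbitrary pair $(\omega,\Omega)$.
\end{remark}

\begin{example}
Let $F=(1+|v|^2)^{b(t,\phi)}$, where $b\ge1$ and $D_2b$ are continuous and $\|D_2b\|\le C$. Then $\|D_2F\|\le CF\log(1+|v|^2)\le CF|D_3F|$, so Corollary \ref{cor34} applies. The quotient $\|D_2F\|/(F+|D_3F|)$ is unbounded in $v$ wherever $D_2b\ne0$, so the classical Tonelli-Morrey condition fails.
\end{example}

\begin{remark}
The last sentence of Theorem \ref{th31} applies to the $C^1$ local solutions of \cite{BK}. For these, $D_3F[t]=p(t)$ for all $t$ by continuity, and the first integral in (\ref{eq31}) has a continuous integrand. So the difference between $D_3F[t]$ and the second integral is $C^1$, with derivative $\mathcal R_n(D_2F[t])(0)$. This is the theorem of \cite{BK}.

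By (iii), both terms of this difference are absolutely continuous. No more can be said in general. Let $n=1$, let $g\in L^1(\R)$ vanish outside $[0,T-r]$, and let $F=\frac12v^2+\frac1r\int_{-r}^0g(t+\theta)\phi(\theta)d\theta$. Then (H1) holds by the continuity of translations in $L^1$, and $J(y)=\int_0^T(\frac12y'^2+gy)dt$. The minimizer is $C^1$ on $[0,T]$, and $p'=g$.
\end{remark}

\section{A regularized criterion}
In Sections 4 and 5 we assume (H0), and $x$ is a local solution at which (G1, G2, G3) hold. We use the same $\epsilon$ in these assumptions and in the definition of a local solution, and we disregard the null set of exceptional $t$. By (G1), $J$ is defined on $\mathfrak B(\epsilon)$ with values in $(-\infty,+\infty]$, and
\[
L:=J(x)+\|\kappa\|_1+c(\|x'\|_1+\epsilon)>0 .
\]
Let $N:[0,T]\to[c+1,\infty)$ be a step function. For $\|\phi-x_t\|\le\epsilon$ and $u\in\R^n$ we define the Pasch-Hausdorff envelope (see \cite{RW})
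\begin{equation}\label{eq41}
F_N(t,\phi,u):=\inf_{v\in\R^n}\bigl(F(t,\phi,v)+N(t)|v-u|\bigr),
\end{equation}
and we put $\Gamma(t,\phi,u):=F_N(t,\phi,u)+2\kappa(t)+(c+1)|u|$. A point $v$ at which the infimum is attained is called \emph{optimal} for $(t,\phi,u)$.

\begin{lemma}\label{lem41}
The infimum in (\ref{eq41}) is attained, $F_N(t,\cdot,\cdot)$ is continuous, and $-\kappa(t)-c|u|\le F_N(t,\phi,u)\le F(t,\phi,u)$. There is a constant $\Lambda$, depending on $N$, for which the following holds. If $v$ is optimal for $(t,\phi,u)$, $\|\phi+\chi-x_t\|\le\epsilon$ and $e\in\R^n$, then
\begin{gather}
(N(t)-c)|v-u|\le F_N(t,\phi,u)+\kappa(t)+c|u|,\label{eq42}\\
|D_3F(t,\phi,v)|\le N(t),\quad\text{with equality if }v\ne u,\label{eq43}\\
\|D_2F(t,\phi,v)\|\le\Lambda\,\Gamma(t,\phi,u),\label{eq44}\\
F_N(t,\phi+\chi,u+e)-F_N(t,\phi,u)\le F(t,\phi+\chi,v+e)-F(t,\phi,v),\label{eq45}\\
F_N(t,\phi+\chi,u+e)-F_N(t,\phi,u)\le\Lambda\,\Gamma(t,\phi,u)\|\chi\|+N(t)|e|.\label{eq46}
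\end{gather}
\end{lemma}
\begin{proof}
By (G1), the expression minimized in (\ref{eq41}) is at least $-\kappa(t)-c|u|+(N(t)-c)|v-u|$. At $v=u$ it equals $F(t,\phi,u)$. This gives attainment, the two bounds on $F_N$, and (\ref{eq42}). It also shows that the optimal points stay bounded along a convergent sequence of pairs $(\phi,u)$. Hence $F_N(t,\cdot,\cdot)$ is lower semicontinuous. It is upper semicontinuous as an infimum of continuous functions.

Assertion (\ref{eq43}) is the first-order condition in (\ref{eq41}). Using $v+e$ as a competitor gives (\ref{eq45}).

Write $\Gamma=\Gamma(t,\phi,u)$. Since $N-c\ge1$, (\ref{eq42}) gives $\kappa(t)+|v|\le\Gamma$. Hence $-c\Gamma\le F(t,\phi,v)\le F_N(t,\phi,u)\le\Gamma$, and $W(t,\phi,v)\le(c+1)\Gamma$. By (G2) and (\ref{eq43}), inequality (\ref{eq44}) holds with the constant $\Lambda_0:=(c+1)\Xi(\max N)$.

The function $\gamma(s):=\Gamma(t,\phi+s\chi,u)$ is continuous on $[0,1]$. By (\ref{eq44}) and (\ref{eq45}) at $(t,\phi+s\chi,u)$, its upper right Dini derivative is at most $\Lambda_0\|\chi\|\gamma(s)$ at every $s\in[0,1)$. So $\gamma(s)\exp(-\Lambda_0\|\chi\|s)$ is nonincreasing. As $\|\chi\|\le2\epsilon$, we get $\gamma(1)-\gamma(0)\le\Lambda\|\chi\|\gamma(0)$ with $\Lambda:=\Lambda_0\exp(2\epsilon\Lambda_0)$. Finally $F_N$ is $N(t)$-Lipschitz in $u$, and (\ref{eq46}) follows.
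\end{proof}

For $y\in\mathfrak B(\epsilon)$ we set $J_N(y):=\int_0^TF_N(t,y_t,y'(t))dt$. Then
\begin{equation}\label{eq47}
J(x)-L\le J_N(y)\le J(y).
\end{equation}
Fatou's lemma, applied to $F_N+\kappa+c|u|\ge0$, shows that $J_N$ is lower semicontinuous on $\mathfrak B(\epsilon)$.

\begin{lemma}\label{lem42}
Let $z\in\mathfrak A$ satisfy $d(z,x)<\epsilon$ and $J_N(z)\le J(x)$. Let $v$ be a measurable function such that $v(t)$ is optimal for $(t,z_t,z'(t))$ a.e., and put
\[
\mu_t:=D_2F(t,z_t,v(t)),\qquad q(t):=D_3F(t,z_t,v(t)).
\]
Then $\|v-z'\|_1\le L/(\min N-c)$, the family $(\mu_t)$ is a kernel, and for all $h\in\mathfrak V$
\[
\limsup_{s\downarrow0}\frac{J_N(z+sh)-J_N(z)}s\le\int_0^T(q-Q_\mu)\cdot h'\,dt .
\]
\end{lemma}
\begin{proof}
Integrating (\ref{eq42}) gives the first assertion. The functions $q$ and $t\mapsto\langle\mu_t,\phi\rangle$ are measurable, as limits of difference quotients. Since $\Gamma(t,z_t,z'(t))$ is integrable, (\ref{eq44}) shows that $(\mu_t)$ is a kernel. By (\ref{eq46}), for small $s>0$ the quotients
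\[
s^{-1}\bigl(F_N(t,z_t+sh_t,z'(t)+sh'(t))-F_N(t,z_t,z'(t))\bigr)
\]
are bounded above by one integrable function. By (\ref{eq45}), their upper limit is at most $\langle\mu_t,h_t\rangle+q(t)\cdot h'(t)$. We conclude by Fatou's lemma and Lemma \ref{lem21}(ii).
\end{proof}

\section{The exactness of the regularization}
Let $\delta$ be given by (G3). Since $W[\cdot]$ is integrable, we can fix $0=\tau_0<\dots<\tau_m=T$ so that each interval $I_j:=[\tau_{j-1},\tau_j)$ has length at most $\rho$ and satisfies $\int_{I_j}W[t]dt<\delta$. We fix $M_0$ such that $|D_3F[t]|<M_0$ on a subset of positive measure of each $I_j$.

\begin{lemma}\label{lem51}
There is $\eta\in(0,\epsilon]$ with the following property. Let $z\in\mathfrak B(\eta)$ and $v\in L^1$ satisfy $\|v-z'\|_1\le\eta$ and $\int_0^TF(t,z_t,v(t))dt\le J(x)$. Then, for each $j$, we have $\int_{I_j}W(t,z_t,v(t))dt\le\delta$, and $|D_3F(t,z_t,v(t))|\le M_0$ on a subset of positive measure of $I_j$.
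\end{lemma}
\begin{proof}
Otherwise there is a counterexample $(z^i,v^i)$ for each $\eta=\epsilon/i$. Then $z^i\to x$ uniformly and $v^i\to x'$ in $L^1$. Passing to a subsequence, we may assume that $v^i\to x'$ a.e. The nonnegative functions $g_i:=F(t,z^i_t,v^i)+\kappa+c|v^i|$ converge a.e.\ to $g:=F[t]+\kappa+c|x'|$, and $\limsup\int g_i\le\int g$. By dominated convergence,
\[
\|g_i-g\|_1=2\int_0^T(g-g_i)_+dt+\int_0^T(g_i-g)dt\longrightarrow0 .
\]
Hence $W(t,z^i_t,v^i)\to W[t]$ in $L^1$. Also $D_3F(t,z^i_t,v^i)\to D_3F[t]$ a.e. So both conclusions hold for large $i$, a contradiction.
\end{proof}

We now choose $N$, going backwards in time. Put $K:=2L/\eta$ and $N_{m+1}:=c+1+L/\eta$. For $j=m,\dots,1$, let
\[
M_j:=M_0+2K+N_{j+1}+m\delta\,\Xi(N_{j+1}),
\]
and use (G3) to choose $N_j$ such that
\begin{equation}\label{eq51}
B_j:=M_j+\delta\,\Omega(N_j)<N_j,\qquad\int_{B_j}^{N_j}\frac{ds}{\omega(s)}>\delta .
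\end{equation}
Then $N_1>\dots>N_{m+1}$. We define $N:=N_j$ on $I_j$ and $N(T):=N_m$.

\begin{proposition}\label{prop52}
For this $N$, we have $J_N(y)\ge J(x)$ for all $y\in\mathfrak B(\eta/2)$.
\end{proposition}
\begin{proof}
Suppose that $y\in\mathfrak B(\eta/2)$ and $J_N(y)<J(x)$. Let $z$ be given by Lemma \ref{lem23} for $J_N$ on $\mathfrak B(\eta)$, with the constant $K$. Then $J_N(z)<J(x)$. By (\ref{eq47}), $Kd(z,y)<L$, so $d(z,x)<\eta$. Hence $J_N(z+sh)\ge J_N(z)-Ks\|h'\|_1$ for $h\in\mathfrak V$ and small $s>0$.

Choose measurably $v(t)$ optimal for $(t,z_t,z'(t))$, and let $\mu$, $q$ be as in Lemma \ref{lem42}. By (\ref{eq43}), $|q|\le N$ a.e. By Lemmas \ref{lem42} and \ref{lem22}, there is a set $Z$ of full measure such that
\begin{equation}\label{eq52}
|q(t)-q(s)|\le2K+|Q_\mu(t)-Q_\mu(s)|\qquad(s,t\in Z).
\end{equation}
Lemma \ref{lem42} also gives $\|v-z'\|_1\le\eta$, and we have $\int_0^TF(t,z_t,v(t))dt\le J_N(z)$. So Lemma \ref{lem51} applies. With $w(t):=W(t,z_t,v(t))$, we obtain $\int_{I_j}w\le\delta$, and points $s_j\in I_j\cap Z$ with $|q(s_j)|\le M_0$.

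Let $s<t$ belong to $I_j$. By (\ref{eq21}),
\[
Q_\mu(t)-Q_\mu(s)=\int_0^T\mu_\xi([s-\xi,t-\xi))\,d\xi .
\]
We estimate the integrand in three ranges.
\begin{itemize}
\item If $\xi<\tau_{j-1}$, the interval $[s-\xi,t-\xi)$ lies in $(0,\infty)$, and the integrand is zero.
\item If $\xi\in I_j$, this interval lies in $[-\rho,\infty)$, and it contains $0$ only if $\xi\in[s,t)$. By (G2), the norm of the integrand is at most $w(\xi)\bigl(\Omega(N_j)+\mathbf 1_{[s,t)}(\xi)\omega(|q(\xi)|)\bigr)$.
\item If $\tau_j\le\xi<T$, this norm is at most $w(\xi)\Xi(N_{j+1})$.
\end{itemize}
Therefore
\[
|Q_\mu(t)-Q_\mu(s)|\le\delta\,\Omega(N_j)+m\delta\,\Xi(N_{j+1})+\int_s^tw\,\omega(|q|)\,d\xi .
\]
With (\ref{eq52}) this gives, for $t\in I_j\cap Z$,
\[
|q(t)|\le U(t):=B_j+\Bigl|\int_{s_j}^tw\,\omega(|q|)\,d\xi\Bigr| .
\]
As $q$ is bounded, $U$ is absolutely continuous. It is monotone on each side of $s_j$, and $|U'|\le w\,\omega(U)$ a.e. A change of variables yields
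\[
\int_{B_j}^{U(t)}\frac{ds}{\omega(s)}\le\int_{I_j}w\,d\xi\le\delta .
\]
By (\ref{eq51}), $U(t)<N_j$. Thus $|q|<N$ a.e.\ on $[0,T]$, and (\ref{eq43}) forces $v=z'$ a.e. Then $J(z)=J_N(z)<J(x)$, which contradicts the local optimality of $x$.
\end{proof}

\section{Proof of the main result}
\begin{proof}[Proof of Theorem \ref{th31}]
(i) Proposition \ref{prop52} and (\ref{eq47}) show that $J_N(x)=J(x)$ and that $x$ minimizes $J_N$ on $\mathfrak B(\eta/2)$. Since $F_N\le F$, we have $F_N[t]=F[t]$ a.e. This means that $x'(t)$ is optimal for $(t,x_t,x'(t))$. By Lemma \ref{lem42} with $z=x$ and $v=x'$, the family $\mu_t:=D_2F[t]$ is a kernel, and
\begin{equation}\label{eq61}
\int_0^T(D_3F[t]-Q_\mu(t))\cdot h'(t)\,dt\ge0\qquad(h\in\mathcal D).
\end{equation}
Also $|D_3F[t]|\le N(t)$ a.e. Lemma \ref{lem22} with $K=0$ gives $D_3F[t]=c_0+Q_\mu(t)$ a.e.\ for some $c_0$. By Lemma \ref{lem21}(i), this is assertion (i), with $p=c_0+Q_\mu$.

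(ii) Fix $e\in\mathbb Q^n$. The function
\[
\Delta(t):=F_N(t,x_t,x'(t)+e)-F_N[t]-p(t)\cdot e
\]
is essentially bounded. Let $s\in(0,T)$ be one of its Lebesgue points. For small $\ell>0$, define $h=h^\ell\in\mathfrak V$ by $h'=(\mathbf 1_{[s,s+\ell]}-\ell/T)e$ on $[0,T]$. Then $\|h_t\|\le\ell|e|$ and $\|h'\|_1\le2\ell|e|$. Put
\begin{align*}
R_\ell(t):={}&F_N(t,x_t+h_t,x'(t)+h'(t))-F_N[t]\\
&-\langle\mu_t,h_t\rangle-p(t)\cdot h'(t)-\mathbf 1_{[s,s+\ell]}(t)\Delta(t).
\end{align*}
By Lemma \ref{lem21}(ii), $\int_0^T(\langle\mu_t,h_t\rangle+p\cdot h')dt=0$. So for small $\ell$,
\begin{equation}\label{eq62}
\int_s^{s+\ell}\Delta\,dt+\int_0^TR_\ell\,dt=J_N(x+h)-J_N(x)\ge0 .
\end{equation}
We apply (\ref{eq46}) with $\phi=x_t$, taking $u=x'(t)+e$ on $[s,s+\ell]$ and $u=x'(t)$ elsewhere. This gives, a.e.,
\[
R_\ell(t)/\ell\le|e|\bigl(\Lambda\Gamma[t]+\Lambda\Gamma(t,x_t,x'(t)+e)+\|\mu_t\|+2N(t)/T\bigr),
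\]
and the right side is integrable. For a.e.\ $t\ne s$, (\ref{eq45}) and the Fr\'echet differentiability of $F(t,\cdot,\cdot)$ give $\limsup_{\ell\downarrow0}R_\ell(t)/\ell\le0$. Dividing (\ref{eq62}) by $\ell$ and using Fatou's lemma, we get $\Delta(s)\ge0$. Since $F\ge F_N$, we have shown that $F(t,x_t,x'(t)+e)\ge F[t]+p(t)\cdot e$ for a.e.\ $t$ and all $e\in\mathbb Q^n$. By continuity this holds for all $e\in\R^n$.

(iii) Under (H1), $D_2F$ is continuous on a separable metric space, so its range is norm-separable. Lemma \ref{lem21}(iii) applies.

Finally, let $x$ be as in the last sentence of the theorem, and let $h\in\mathcal D$. For each $R$, the set $\{(t,x_t+sh_t,v):t\in[0,T],\ |s|\le1,\ |v|\le R\}$ is compact, so $D_2F$ and $D_3F$ are bounded on it. Thus $(D_2F[t])$ is a kernel, and we may differentiate $J(x+sh)$ under the integral sign at $s=0$. With Lemma \ref{lem21}(ii) this gives (\ref{eq61}). Assertions (i) and (iii) follow as above.
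\end{proof}

The next lemma is Tonelli's existence argument, written for $(P)$.

\begin{lemma}\label{lem61}
Assume (H1). If $F$ is convex in $v$ and $F\ge\Theta(|v|)$, with $\Theta\ge0$ and $\Theta(s)/s\to\infty$, then $J$ attains its minimum on $\mathfrak A$.
\end{lemma}
\begin{proof}
The element of $\mathfrak A$ which is affine on $[0,T]$ has finite cost. So the derivatives of a minimizing sequence $(y^i)$ are equi-integrable. By the theorems of Dunford-Pettis and Ascoli, we may assume that $y^i\to y\in\mathfrak A$ uniformly and that $(y^i)'\to y'$ weakly in $L^1$. Convexity and $F\ge0$ give
\[
J(y^i)\ge\int_{\{|y'|\le R\}}\bigl(F(t,y^i_t,y')+D_3F(t,y^i_t,y')\cdot((y^i)'-y')\bigr)dt .
\]
The $y^i_t$ lie in a compact subset of $\CC$. Hence $F(t,y^i_t,y')$ and $D_3F(t,y^i_t,y')$ converge uniformly on $\{|y'|\le R\}$ to bounded limits. Letting $i\to\infty$ and then $R\to\infty$ gives $\liminf J(y^i)\ge J(y)$.
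\end{proof}

\begin{proof}[Proof of Corollary \ref{cor34}]
Existence follows from Lemma \ref{lem61}. Let $x$ be a local solution. Theorem \ref{th31} applies, and $p$ is continuous. Let $V(t)$ be the unique minimum point of $v\mapsto F(t,x_t,v)-p(t)\cdot v$. Since $\Theta(|V(t)|)-|p(t)||V(t)|\le F(t,x_t,0)$, the function $V$ is bounded. Its graph is closed, so it is continuous. By Theorem \ref{th31}(ii), $x'=V$ a.e.
\end{proof}

\section{The sharpness of the growth condition}
We first construct the Lagrangian of Theorem \ref{th33}, under the assumptions of that theorem. It penalizes the velocities above a moving bound. This bound is lowered whenever the delayed values show a deviation from a reference curve $\bar x$. A curve which deviates can then no longer reach $\zeta$ at a moderate cost.

Let $a\in C^\infty([-r,T))$ be square integrable, with $a=1$ on $[-r,T-r]$, $a'>0$ on $(T-r,T)$, and $a(t)\to\infty$ as $t\to T$. Put
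\[
\bar x(t):=\int_0^ta(s)ds,\qquad\psi:=\bar x_0,\qquad\zeta:=\bar x(T).
\]
Let $\beta\in C^\infty(\R)$ be convex, with $\beta=0$ on $(-\infty,0]$ and $\beta'\ge1$ on $[1,\infty)$. Then $s_+\le1+\beta(s)$ for all $s$. Put $E:=\int_0^Ta^2dt+T\beta(2)+1$.

Let $\lambda:=\sum_{j\ge1}2^{-j}\delta_{\theta_j}$, where $(\theta_j)$ is a dense sequence in $S\setminus\{0\}$. This probability measure has support $S$ and no atom at $0$. We write $\|\phi\|_\lambda:=(\int\phi^2d\lambda)^{1/2}$. Let $t_k:=T-2^{-k}r$ for $k\ge1$. We make the following choices, in this order.
\begin{itemize}
\item[(1)] Numbers $d_k>0$ with $-d_k\in S$ and $2d_k\le t_{k+1}-t_k$. They exist because $0$ is an accumulation point of $S$. We put $s_k:=t_k+d_k$.
\item[(2)] Smooth functions $\chi_k\ge0$ with integral $1$ and compact support in $(s_k,s_k+d_k)$. These supports are pairwise disjoint.
\item[(3)] A smooth nondecreasing function $A:[0,T)\to[1,\infty)$, constant on $[0,T-r]$, such that $10\chi_k(t)s\le\Omega(s)$ for all $k$, $t$ and $s\ge A(t)$. It exists because $\Omega(s)/s\to\infty$.
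\item[(4)] Positive numbers $\eta_k$, strictly decreasing to $0$, with $10\eta_k\chi_kA\le1$.
\item[(5)] Smooth nondecreasing functions $g_k:\R\to[0,5\eta_k]$, vanishing on a neighborhood of $(-\infty,0]$, with $g_k'\le5$, and $g_k(s)=4s$ on $[\eta_{k+1}/4,\eta_k]$.
\item[(6)] A smooth nondecreasing function $B:[0,T)\to(0,\infty)$ with $B(0)\ge(T+E)/\eta_1$ and $B(t_k)\ge4(T+E)/\eta_{k+1}$ for all $k$.
\end{itemize}
For $t<T$, writing $u:=v-a(t)$, we define
\begin{align*}
\sigma(t,\phi)&:=\sum_{k\ge1}\chi_k(t)\Bigl(g_k\bigl(\phi(-d_k)-\bar x(t-d_k)\bigr)+g_k\bigl(\|\phi-\bar x_t\|_\lambda\bigr)\Bigr),\\
F(t,\phi,v)&:=v^2+\beta\bigl(A(t)u+2\bigr)+\beta\bigl(B(t)(u+\sigma(t,\phi))\bigr).
\end{align*}
We put $F(T,\phi,v):=v^2$. Along $\bar x$ we have $u=\sigma=0$, so $J(\bar x)=E-1$.

\begin{lemma}\label{lem71}
$F$ is of class $C^\infty$ and belongs to $\mathcal F(S,\Omega)$. Moreover $F\ge v^2$, $\partial_v^2F\ge2$, $D_3F\ge2v$ and $|D_2F|(\{0\})=0$.
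\end{lemma}
\begin{proof}
The sum defining $\sigma$ is locally finite on $[0,T)\times\CC$. The map $t\mapsto\bar x_t$ is smooth from $[0,T)$ into $\CC$, and $g_k(\|\cdot\|_\lambda)$ is smooth because $g_k$ vanishes near $0$. So $F$ is smooth for $t<T$. By (4) and (5), $0\le\sigma\le1/A\le1$. Hence $F=v^2$ whenever $v\le a(t)-2$. As $a(t)\to\infty$, we have $F=v^2$ near every point $(T,\phi,v)$, and $F$ is smooth everywhere.

The three inequalities hold because $\beta,\beta',\beta''\ge0$. The function $F$ depends on $\phi$ only through $\phi_{\mid S}$. The measure $D_2F$ has no atom at $0$, since $d_k>0$ and $\lambda(\{0\})=0$.

Suppose that $D_2F(t,\phi,v)\ne0$. Then $t\in\operatorname{supp}\chi_k$ for some $k$, and $u>-\sigma\ge-1/A(t)$. Therefore $v>0$ and $A(t)u+2>1$. With $b:=B(t)\beta'(B(t)(u+\sigma))\ge0$, this gives $D_3F\ge A(t)+b$. By (5) and (3),
\[
\|D_2F\|=b\,\|D_2\sigma\|\le10\chi_k(t)\,b\le10\chi_k(t)\,D_3F\le\Omega(D_3F).\qedhere
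\]
\end{proof}

\begin{lemma}\label{lem72}
If $y\in\mathfrak A$ and $J(y)\le E$, then $y(T+\theta)=\bar x(T+\theta)$ for all $\theta\in S$.
\end{lemma}
\begin{proof}
Put $h:=y-\bar x$, $\sigma_y(t):=\sigma(t,y_t)\ge0$ and $\mathcal E(s):=\int_s^T(h'+\sigma_y)_+dt$. We have $B(t)(h'+\sigma_y)_+\le1+F(t,y_t,y')$, so $\mathcal E(s)\le(T+E)/B(s)$ for $s<T$. By (6),
\begin{equation}\label{eq71}
\mathcal E(0)\le\eta_1,\qquad\mathcal E(s)\le\eta_{k+1}/4\quad(s\ge t_k).
\end{equation}
From the definition of $\mathcal E$ and from $h(T)=0$ we get
\begin{gather}
h(t)\le h(s)+\mathcal E(s)\qquad(0\le s\le t\le T),\label{eq72}\\
\int_s^T\sigma_y\,dt\le h(s)+\mathcal E(s)\qquad(0\le s\le T).\label{eq73}
\end{gather}

We claim that $h(s_k)\le\eta_k$ implies $h(s_k)\le\eta_{k+1}/2$. Suppose instead that $\alpha:=h(s_k)\in(\eta_{k+1}/2,\eta_k]$. By (\ref{eq71}), $\mathcal E<\alpha/2$ on $[t_k,T]$. For $t\in\operatorname{supp}\chi_k$ we have $t_k<t-d_k<s_k$, so (\ref{eq72}) gives $h(t-d_k)\ge\alpha/2$. Therefore
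\[
\sigma_y(t)\ge\chi_k(t)g_k(\alpha/2)=2\alpha\chi_k(t).
\]
Then (\ref{eq73}) at $s=s_k$ gives $2\alpha\le3\alpha/2$, which is absurd. This proves the claim.

By (\ref{eq72}), $h(s_1)\le\mathcal E(0)\le\eta_1$. If $h(s_k)\le\eta_k$, the claim and (\ref{eq72}) give $h(s_{k+1})\le\eta_{k+1}/2+\eta_{k+1}/4\le\eta_{k+1}$. By induction, $h(s_k)\le\eta_{k+1}/2$ for all $k$. Now (\ref{eq73}) gives
\[
\int_0^T\chi_k(t)\,g_k(\|h_t\|_\lambda)\,dt\le\eta_{k+1}<g_k(\eta_k).
\]
So $\|h_t\|_\lambda\le\eta_k$ for some $t\in\operatorname{supp}\chi_k$. Letting $k\to\infty$, we get $\|h_T\|_\lambda=0$. Since $h_T$ is continuous and $\lambda$ has support $S$, it follows that $h_T=0$ on $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th33}]
By Lemmas \ref{lem71} and \ref{lem61}, $J$ attains its minimum, and $\min J\le J(\bar x)=E-1$. If $J(y)\le E$, Lemma \ref{lem72} gives
\[
\frac{y(T)-y(T-d_k)}{d_k}=\frac1{d_k}\int_{T-d_k}^Ta\,dt\longrightarrow+\infty .
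\]
So $y'$ is not essentially bounded above. This proves (ii). It also proves (i), because $D_3F\ge2v$.

Let $S=[-r,0]$, and let $y$ be a global minimizer. By Lemma \ref{lem72}, $y=\bar x$ on $[T-r,T]$. Put $F_0(t,v):=v^2+\beta(A(t)(v-a(t))+2)$. Then $F\ge F_0$, with equality along $\bar x$. Hence
\[
0\ge J(y)-J(\bar x)\ge\int_0^{T-r}\bigl(F_0(t,y'(t))-F_0(t,1)\bigr)dt .
\]
On $[0,T-r]$, $F_0$ is independent of $t$ and strictly convex in $v$, and $y'$ has mean value $1$. Jensen's inequality gives $y'=1$ a.e.\ there, so $y=\bar x$. Since $\beta'(0)=0$, along $\bar x$ we have $D_2F[t]=0$ and $D_3F[t]=2a(t)+\beta'(2)A(t)$ for $t<T$. The last function has a positive derivative on $(T-r,T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th32}]
Assume (b), and let $F\in\mathcal F(S,\Omega)$. The measure $D_2F$ annihilates every $\phi$ which vanishes on $S$, so it is carried by $S$. Take $\kappa=1$ and $c=1$, and put $\Xi(s):=C(1+s)+\Omega(s)$. Then (G1) holds and $W\ge1$.

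If $0$ is isolated in $S$, choose $\rho$ with $[-\rho,0)\cap S=\emptyset$. Then (G2) holds for the triple $(C(1+s),1,\Xi)$, and (G3) follows from Remark \ref{rem35}(2). If $\liminf\Omega(s)/s<\infty$, then (G2) holds with $\rho=r$ for the triple $(\Xi,\Xi,\Xi)$, and (G3) follows from Remark \ref{rem35}(1). In both cases Theorem \ref{th31} gives (a).

If (b) fails, take the problem of Theorem \ref{th33}. When $n>1$, add $v_2^2+\dots+v_n^2$ to $F$ and give zero boundary data to the new coordinates. The new Lagrangian belongs to $\mathcal F(S,\Omega)$ because $\Omega$ is nondecreasing. Along a global minimizer $D_3F[\cdot]$ is essentially unbounded, so it cannot coincide a.e.\ with a function of bounded variation. Hence (a) fails.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BM} J.M. Ball and V.J. Mizel, \emph{One-dimensional variational problems whose minimizers do not satisfy the Euler-Lagrange equation}, Arch. Rational Mech. Anal. 90 (1985), 325--388.
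\bibitem{Ba} H.T. Banks, \emph{Variational problems involving functional differential equations}, SIAM J. Control 7 (1969), 1--17.
\bibitem{BK} J. Blot and M.I. Kon\'e, \emph{Euler-Lagrange equation for a delay variational problem}, arXiv preprint (2016), version of March 28, 2017.
\bibitem{BV} A. Boccia and R.B. Vinter, \emph{Optimal control problems with time delays (preliminary version)}, arXiv:1612.08393.
\bibitem{Cl} F.H. Clarke, \emph{Necessary conditions in dynamic optimization}, Mem. Amer. Math. Soc. 173 (2005), no. 816.
\bibitem{CV} F.H. Clarke and R.B. Vinter, \emph{Regularity properties of solutions to the basic problem in the calculus of variations}, Trans. Amer. Math. Soc. 289 (1985), 73--98.
\bibitem{CW} F.H. Clarke and P.R. Wolenski, \emph{Necessary conditions for functional differential inclusions}, Appl. Math. Optim. 34 (1996), 51--78.
\bibitem{Da} A.M. Davie, \emph{Singular minimisers in the calculus of variations in one dimension}, Arch. Rational Mech. Anal. 101 (1988), 161--177.
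\bibitem{Ek} I. Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl. 47 (1974), 324--353.
\bibitem{Hu} D.K. Hughes, \emph{Variational and optimal control problems with delayed argument}, J. Optim. Theory Appl. 2 (1968), 1--14.
\bibitem{Io} A.D. Ioffe, \emph{Euler-Lagrange and Hamiltonian formalisms in dynamic optimization}, Trans. Amer. Math. Soc. 349 (1997), 2871--2900.
\bibitem{JM} Y. Jiang, C. Mendico, Y. Wei, F. Zeng and Z. Zheng, \emph{State-dependent delays in optimal control and Hamilton-Jacobi equations}, arXiv:2609.27776.
\bibitem{RW} R.T. Rockafellar and R.J-B Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.
\end{thebibliography}
\end{document}
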